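# The optimal acceleration by preconditioning for monotone inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast a zero of $A+B$ can be found in a real Hilbert space when $A$ is maximally monotone, $B$ is cocoercive with respect to a positive semidefinite preconditioner $M$, and a solution lies within a known distance $R$ of the initial point. For every $M$, the worst-case number of evaluations of $B$ that a deterministic method needs to reach residual $\varepsilon$ is, up to absolute constants, the least $k\ge1$ with $RE_k(M)/k\le\varepsilon$. Here $E_k(M)$ is an explicit form of the $k$th entropy number of $M$. For composite convex minimization the denominator becomes $k^2$. Thus the classical orders $1/k$ and $1/k^2$ can be improved exactly when $M$ is compact. The upper bounds are attained by a method that does not know $M$. It uses preconditioned resolvents and finite-dimensional cutting-plane computations, whose arithmetic cost is not counted. Given the eigenvalues of $M$, a variant attains the optimal rate and converges strongly to the solution of minimal norm.

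**Keywords:** preconditioning; monotone inclusion problem; oracle complexity; entropy numbers; strong convergence

**Mathematics Subject Classification:** 47H05, 47J25, 65K05, 90C25, 90C60

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We study the monotone inclusion problem (MIP)

$$0\in Ax+Bx, \tag{1.1}$$

where $A:\mathcal H\to2^{\mathcal H}$ is maximally monotone and $B:\mathcal H\to\mathcal H$ is $M$-cocoercive, that is,

$$\|Bx-By\|_{M^{-1}}^2\le\langle Bx-By,x-y\rangle,\quad\forall\,x,y\in\mathcal H. \tag{1.2}$$

The linear operator $M$ is the preconditioner. The choice $A=\partial f$, $B=\nabla g$ gives the convex minimization problem (CMP) for $f+g$. A point $x$ has *residual* at most $\varepsilon$ if $\|w\|\le\varepsilon$ for some $w\in(A+B)x$.

In 2015, Lorenz and Pock [1] studied an inertial method built on the preconditioned forward-backward operator $T=(I+\lambda M^{-1}A)^{-1}(I-\lambda M^{-1}B)$:

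$$(\textbf{LP15})\quad x_{k+1}=T\big(x_k+\theta_k(x_k-x_{k-1})\big).$$

Its convergence is weak. Boţ, Csetnek and Meier [2] obtained strong convergence by inserting Tikhonov factors $\delta_k\to1$ into the Krasnosel'skiĭ-Mann method:

$$(\textbf{BCM19})\quad x_{k+1}=\alpha_k\delta_kx_k+(1-\alpha_k)T(\delta_kx_k).$$

In 2023, Artsawang [3] combined the two devices, aiming at a method that is both accelerated and strongly convergent:

$$(\textbf{A23})\quad x_{k+1}=T\big(\alpha_k\delta_kx_k+(1-\alpha_k)T(\delta_kx_k)\big).$$

The evidence for acceleration in [3] is numerical, and its experiments take $M$ to be a multiple of $I$. It is therefore natural to ask how much acceleration a given $M$ makes possible.

Let $R$ bound the initial distance to a solution. For $M=LI$ in infinite dimension, the optimal residual is of order $LR/k$ [4, 5], and the optimal objective error for CMP is of order $LR^2/k^2$ [6, 7]. The corresponding methods can be run in the $M$-norm. Translated back to the norm of $\mathcal H$, however, their guarantees merely replace $L$ by $\|M\|$.

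For linear problems the whole spectrum matters, as the theory of conjugate gradients shows [8]. Liu et al. [9] obtained spectrum-dependent bounds for quadratic functions, optimal up to logarithms, and extended their method to functions with a Lipschitz Hessian. Karmarkar, O'Carroll and Sidford [10] proved bounds in Schatten norms when the unknown part of the problem is bilinear. Doikov and Rodomanov [11] improved condition numbers by using polynomials of a known curvature matrix.

Cutting planes give another route. Bubeck and Lee [12] combined them with first-order methods. Gladin et al. [13] applied them to a small block of variables around an accelerated inner solver, so that the two costs multiply. More recently, rates beyond the classical ones were obtained for feasible sets that are small in the norm measuring regularity [14, 15], including a weak-gap bound for variational inequalities [15]. Our gain has a similar origin, since the substitution $x\mapsto M^{1/2}x$ turns a ball into an ellipsoid. To our knowledge, none of these works determines the complexity of (1.1) for a given $M$.

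This article does so for every $M$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the min-max values of $M$, which are its eigenvalues if $M$ is compact. For $k>0$ and $\eta>0$ put

$$E_k(M)=\sup_{m\ge1}2^{-k/m}(\lambda_1\cdots\lambda_m)^{1/m},\qquad N_p(M,\eta)=\min\{k\in\mathbb Z_{\ge1}:E_k(M)\le k^p\eta\}. \tag{1.3}$$

The first expression is the formula of Gordon, König and Schütt [16] for entropy numbers. We write **$p=1$ for MIP and $p=2$ for CMP**. Given $R$, we prove the following.

- Residual $\varepsilon$ is reached with $O(N_p(M,\varepsilon/R))$ evaluations of $B$ and of preconditioned resolvents, without knowledge of $M$ (Theorem 3.2). For CMP, objective values are also used.
- Every deterministic method needs $\Omega(N_p(M,\varepsilon/R))$ evaluations, even if it knows $M$ and $A=0$ (Theorem 3.3).
- If the $\lambda_j$ are known, the optimal rate can be attained together with strong convergence to the solution of minimal norm (Theorem 3.4).

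All constants are absolute, no logarithm is lost, and $B$ need not be differentiable. For example, if $\lambda_j\asymp j^{-s}$, the optimal rates are $k^{-1-s}$ for MIP and $k^{-2-s}$ for CMP.

Several ingredients are borrowed. We use the center-of-gravity method of Levin and Newman (see [7]) with separating hyperplanes as in [17]. The preconditioner is learned from failed steps, in the spirit of [10], by Shor's space dilation [18] and a determinant argument of quasi-Newton type [19]. The alternative between descent and localization comes from [20], and recursive regularization from [21, 22]. The lower bound builds on resisting oracles [7] and local smoothing [23]. The main new step is to reuse one Gaussian localization across all regularized problems, although their solutions differ. This is what removes the logarithms for every spectrum.

## 2. Preliminaries

We use standard facts on monotone operators from [24]. The metric projection onto a nonempty closed convex set $C$ is $\mathbf{proj}_C$, and $v\otimes v$ is the operator $x\mapsto\langle v,x\rangle v$.

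Let $M\neq0$ be bounded, self-adjoint and positive semidefinite. Put

$$\|x\|_M^2=\langle Mx,x\rangle,\qquad \|v\|_{M^{-1}}^2=\sup_{x\in\mathcal H}\{2\langle v,x\rangle-\|x\|_M^2\}.$$

This gives (1.2) a meaning when $M$ has no bounded inverse. If $M\preceq Q$, then $\|v\|_{Q^{-1}}\le\|v\|_{M^{-1}}$. Hence an $M$-cocoercive operator is $Q$-cocoercive and $\|M\|$-Lipschitz.

In terms of the spectral projections of $M$, define

$$\lambda_j=\inf\{t\ge0:\operatorname{rank}\mathbf 1_{(t,\infty)}(M)<j\},\qquad \Lambda(\tau)=\sum_{j\ge1}\log_2^+\frac{\lambda_j}{\tau}=\operatorname{tr}\log_2^+\frac M\tau\in[0,\infty].$$

Taking logarithms in (1.3) shows that, for $\tau>0$,

$$E_k(M)\le\tau\iff\Lambda(\tau)\le k. \tag{2.1}$$

**Definition 2.1.** Let $K=\{y:\langle w_t,y\rangle\le\beta_t,\ t=1,\dots,n\}$, $c\in\mathcal H$ and $s>0$. Let $\xi$ be a standard Gaussian vector in a finite-dimensional subspace containing all $w_t$. The *Gaussian mass* and *Gaussian center* of $K$ are

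$$G_{c,s}(K)=\mathbb P(c+s\xi\in K),\qquad z_{c,s}(K)=\mathbb E[\,c+s\xi\mid c+s\xi\in K\,].$$

Neither depends on the subspace. If $K$ has an interior point, the mass is positive and the center is defined.

**Lemma 2.1.** [25] *If a random vector in $\mathbb R^n$ has a log-concave density, then every closed half-space containing its mean has probability at least $1/e$.*

**Lemma 2.2.** [26] *If $Z_1,\dots,Z_n$ are centered and jointly Gaussian, then $\mathbb P(|Z_t|\le a_t\ \forall t)\ge\prod_t\mathbb P(|Z_t|\le a_t)$ for all $a_t>0$.*

The next lemma bounds the effect of moving and shrinking the Gaussian while relaxing the constraints. The ambient dimension does not enter.

**Lemma 2.3.** *Let $K$ and $K'$ be polyhedra with the same normals $w_t$ and with right-hand sides $\beta_t$ and $\beta_t'\le\beta_t+64m_t$, where $m_t>0$. Suppose that some $y$ satisfies $\langle w_t,y\rangle\le\beta_t-m_t$ for all $t$, and that*

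$$\|c-y\|\le\rho,\qquad\|c'-c\|\le\rho,\qquad s/4\le s'\le s.$$

*Let $\Pi$ be an orthogonal projection with $\dim\ker\Pi=r<\infty$, and let $\gamma_t>0$ satisfy $m_t^2\ge8\gamma_ts^2\|\Pi w_t\|^2$. Then*

$$G_{c,s}(K)\ge520^{-r}e^{-\rho^2/s^2}\,G_{c',s'}(K')\prod_t(1-e^{-\gamma_t}).$$

*Proof.* Translate so that $y=0$. Then $m_t\le\beta_t$ and $\beta'_t\le65\beta_t$. Let $V$ be a finite-dimensional subspace containing $\ker\Pi$, $c$, $c'$ and all $w_t$. Let $\xi,\xi'$ be independent standard Gaussian vectors in $V$. Put

$$\alpha=\tfrac1{130},\quad b=c-\alpha c',\quad\sigma^2=s^2-\alpha^2s'^2,\quad X=c'+s'\xi,\quad Y=\Pi b+\sigma\Pi\xi'.$$

Then $\|b\|\le\rho$ and $2\sigma^2\ge s^2$. Let $U=\{v\in\Pi V:|\langle w_t,v\rangle|\le m_t/2\ \forall t\}$. If $X\in K'$ and $Y\in U$, then $\alpha X+Y\in K$.

The symmetry of $U$, Lemma 2.2 and the standard normal tail bound $\mathbb P(|Z|>x)\le e^{-x^2/2}$ give

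$$\mathbb P(Y\in U)=e^{-\|\Pi b\|^2/2\sigma^2}\,\mathbb E\Big[\mathbf 1_U(\sigma\Pi\xi')\cosh\frac{\langle\Pi b,\xi'\rangle}{\sigma}\Big]\ge e^{-\|\Pi b\|^2/2\sigma^2}\prod_t(1-e^{-\gamma_t}).$$

Both $\alpha X+Y$ and $c+s\xi$ have independent components in $\Pi V$ and $\ker\Pi$. Their laws on $\Pi V$ agree. On $\ker\Pi$ their variances are $\alpha^2s'^2$ and $s^2$, and their means differ by $(I-\Pi)b$. Maximizing the ratio of the two densities yields

$$G_{c',s'}(K')\,\mathbb P(Y\in U)\le\mathbb P(\alpha X+Y\in K)\le\Big(\frac s{\alpha s'}\Big)^re^{\|(I-\Pi)b\|^2/2\sigma^2}G_{c,s}(K).$$

Since $s/(\alpha s')\le520$, the result follows. □

## 3. Main results

We first describe and analyze the method. We then prove its optimality and construct the strongly convergent variant.

Given $R,\mu>0$ and an integer $k\ge1$, set $\theta=2^{-8}$ and $\tau=k^p\mu$. For $j\in\mathbb Z$, with $j^+=\max\{j,0\}$, set

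$$\begin{gathered}\mu_j=2^{j^+}\mu,\qquad R_j=4^{-j^+}R,\qquad\Delta_j=8^{-j}\mu R^2,\qquad\tau_j=2^{|j|/3}\tau,\\ n_j=\max\{1,2^{-|j|/3}k^{p-1}\},\qquad s_j^2=\frac{\theta n_j\Delta_j}{8\tau_j}.\end{gathered} \tag{3.1}$$

The method starts from a point $u$ and produces anchors $c_j$, where $c_j=u$ for $j\le0$. Let $\nu_0=\mu$ and $\nu_i=\mu_i/2$ for $i\ge1$. Stage $j$ works with

$$A_j=A+\sum_{i=0}^{j^+}\nu_i(\,\cdot-c_i)\qquad\text{and, if }p=2,\qquad\Phi_j=f+g+\sum_{i=0}^{j^+}\frac{\nu_i}2\|\cdot-c_i\|^2.$$

The operator $A_j+B$ is maximally monotone and $\mu_j$-strongly monotone. We denote its unique zero by $x_j^*$.

The method keeps a preconditioner $P$ and a list of *cuts* $(w,\beta,m)$ with margins $m>0$. The current list defines

$$K=\{y:\langle w,y\rangle\le\beta\text{ for all cuts}\},\qquad K^\circ=\{y:\langle w,y\rangle\le\beta-m\text{ for all cuts}\}.$$

---

**Algorithm 1**

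**Procedure $\mathrm{FB}_j(z)$:** Compute $x=(P+A_j)^{-1}(Pz-Bz)$ and $b=Bz-Bx$. If $\|b\|_{P^{-1}}^2\le\langle b,z-x\rangle$, return $x$ and $w=P(z-x)-b$. Otherwise update $P:=P+b\otimes b/\|b\|_{P^{-1}}^2$ and repeat. Updates of $P$ are permanent.

**Initialization:** Take $P=\tau I$ and an empty list of cuts. If $p=1$, start with $j=0$. If $p=2$, compute $(a,w)=\mathrm{FB}_0(u)$ and start with the largest $j\le0$ such that $\|P\|R^2\le\Delta_j$.

**Iterative Steps (stage $j$):** Let $D_j=K^\circ\cap\{y:\|y-c_j\|\le R_j\}$, taken at the start of the stage.

**(S1)** If $j\ge0$, compute $x=(I+\mu_j^{-1}A)^{-1}(c_j-\mu_j^{-1}Bc_j)$. If also $\|Bx-Bc_j\|\le\frac12\mu_j\|x-c_j\|$, stop and output $x$ and $w=\mu_j(c_j-x)+Bx-Bc_j$.

**(S2)** Put $z=z_{c_j,s_j}(K)$.

- If $p=1$, compute $(x,w)=\mathrm{FB}_j(z)$.
- If $p=2$, compute $(x,w)=\mathrm{FB}_j(a+(z-a)/n_j)$. While $\Phi_j(x)<\Phi_j(a)-\theta\Delta_j/n_j$, set $a:=x$ and repeat this computation.

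Record the pair $(h,x)$, where $h(y)=\langle w,y-z\rangle+n_j\|w\|_{P^{-1}}^2$.

**(S3)** If some $y\in D_j\cap K^\circ$ satisfies $h(y)\le-\theta\Delta_j$, store the cut $\big(w,\ \langle w,z\rangle,\ \theta\Delta_j+n_j\|w\|_{P^{-1}}^2\big)$ and return to (S2).

**(S4)** Otherwise, if $j\ge0$, put $c_{j+1}=\mathbf{proj}_{L_j}(c_j)$, where

$$L_j=\begin{cases}\{y\in D_j:h(y)+\mu_j\|y-x\|^2\le0\text{ for all pairs }(h,x)\text{ of this stage}\},&p=1,\\ \{y:\|y-a\|\le R_j/8\},&p=2.\end{cases}$$

For either sign of $j$, replace $\beta$ by $\beta+64m$ in each cut stored in this stage, and update $j:=j+1$.

---

**Assumption 3.1.**

1. $A$ is maximally monotone, and $B$ is $M$-cocoercive with $M$ as in Section 2.
2. $S=(A+B)^{-1}(0)$ is nonempty and $d:=\operatorname{dist}(u,S)\le R$.
3. If $p=2$, then $A=\partial f$ and $B=\nabla g$, where $f$ is proper, convex and lower semicontinuous, and $g$ is convex and differentiable.

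**Remark 3.1.** An *oracle call* consists of one resolvent $(Q+A)^{-1}$, at most two evaluations of $B$ and, if $p=2$, one value of $f+g$. Here $Q$ is a positive multiple of $I$ plus a positive semidefinite operator of finite rank. Each pass through $\mathrm{FB}_j$ and each test (S1) costs one call. The centers, feasibility tests and projections are finite-dimensional problems in the span of the stored vectors. We assume that they are solved exactly.

**Theorem 3.1.** *There is an absolute constant $C_0$ such that the following hold under Assumption 3.1.*

(i) *If $\Lambda(\tau/4)<\infty$, Algorithm 1 stops after at most $C_0(k+\Lambda(\tau/4))$ oracle calls.*

(ii) *Whenever it stops, its output satisfies $w\in(A+B)x$, $\|w\|\le9\mu R$ and $\|x-u\|\le12\sqrt{Rd}$.*

*Proof.* **Part 1: basic inequalities.** If $\mathrm{FB}_j(z')$ returns $(x,w)$, then $w\in(A_j+B)x$. The acceptance test gives

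$$\|w\|_{P^{-1}}^2=\|z'-x\|_P^2-2\langle b,z'-x\rangle+\|b\|_{P^{-1}}^2\le\langle w,z'-x\rangle. \tag{3.2}$$

Let $(h,x)$ be a pair of stage $j$. If $p=1$, then $n_j=1$, and strong monotonicity yields

$$h(y)\le\langle w,y-x\rangle\le\langle v,y-x\rangle-\mu_j\|y-x\|^2\quad\text{whenever }v\in(A_j+B)y. \tag{3.3}$$

If $p=2$, then $w\in\partial\Phi_j(x)$. With $z'=a+(z-a)/n_j$, inequality (3.2) gives

$$\Phi_j(y)\ge\Phi_j(x)+\langle w,y-z'\rangle+\|w\|_{P^{-1}}^2,\quad\forall\,y\in\mathcal H.$$

Adding $n_j-1$ times the same inequality at $a$, we get $\Phi_j(y)+(n_j-1)\Phi_j(a)\ge n_j\Phi_j(x)+h(y)$. The loop in (S2) has ended, so

$$h(y)\le\Phi_j(y)-\Phi_j(a)+\theta\Delta_j,\quad\forall\,y\in\mathcal H. \tag{3.4}$$

Strong convexity gives $\Phi_j(y)-\min\Phi_j\le\|v\|^2/(2\mu_j)$ for $v\in\partial\Phi_j(y)$. Thus, for both values of $p$,

$$h(y)\le\frac{\|v\|^2}{2\mu_j}+\theta\Delta_j\quad\text{whenever }v\in(A_j+B)y. \tag{3.5}$$

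Storing the cut adds the constraint $h\le-\theta\Delta_j$ to $K^\circ$. After (S4) this constraint becomes $h\le64m-\theta\Delta_j$, which holds at every point where $h\le63\theta\Delta_j$.

**Part 2: old cuts remain valid.** We prove by induction that every stage $l$ that is reached has the following properties.

(a) $\|x_l^*-c_i\|\le\min\{\frac43R_i,\,2\sqrt{Rd}\}$ for $0\le i\le l$.

(b) $x_l^*\in D_l$.

(c) If $l\ge0$ and (S4) is reached, then $x_l^*\in L_l$ and $\operatorname{diam}L_l\le R_{l+1}$.

(d) If $p=2$, then $\Phi_l(a)-\min\Phi_l\le\Delta_l$ at the start of the stage.

For $0\le i\le l^+$, let $\bar x_0=\mathbf{proj}_S(u)$, $\bar x_i=x_{i-1}^*$ if $i\ge1$, and $d_i=\|c_i-\bar x_i\|$. The point $x_i^*$ is the image of $c_i$ under a resolvent of an operator that has $\bar x_i$ as a zero. This operator is $A+B$ if $i=0$ and $A_{i-1}+B$ otherwise. By firm nonexpansiveness,

$$\|x_i^*-c_i\|^2+\|x_i^*-\bar x_i\|^2\le d_i^2.$$

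For $i<l$, property (c) gives $d_{i+1}\le\min\{R_{i+1},\|c_i-x_i^*\|\}$. Hence $d_i\le\min\{R_i,d\}\le2^{-i}\sqrt{Rd}$. Now (a) follows from $\|x_l^*-c_i\|\le d_i+\dots+d_l$. We also obtain $\|x_l^*-c_l\|\le R_l$. This remains true for $l<0$, where $x_l^*=x_0^*$.

For an earlier stage $j<l$, the vector $v=-\sum_{i=j^++1}^{l^+}\nu_i(x_l^*-c_i)$ belongs to $(A_j+B)x_l^*$. By (a), $\|v\|\le\frac23\mu_jR_j$. Since $\mu_jR_j^2\le\Delta_j$, inequality (3.5) gives

$$h(x_l^*)\le\big(\tfrac29+\theta\big)\Delta_j\le63\theta\Delta_j$$

for every $h$ of stage $j$. This proves (b). Together with (S3), it shows that $K^\circ$ stays nonempty during the stage, so the centers are defined.

When (S4) is reached, no point of $D_l$ satisfies $h\le-\theta\Delta_l$ for all $h$ of stage $l$.

Suppose that $p=1$. Then $x_l^*\in L_l$ by (b) and (3.3). If $y,y'\in L_l$, their midpoint lies in $D_l$ and satisfies $h\le-\mu_l\|y-y'\|^2/4$ for all these $h$. Therefore $\|y-y'\|<2\sqrt\theta R_l=R_l/8$, which proves (c).

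Suppose that $p=2$. Some $h$ satisfies $h(x_l^*)>-\theta\Delta_l$. Since $\Phi_l(a)$ never increases during the stage, (3.4) shows that at its end

$$\Phi_l(a)-\min\Phi_l\le2\theta\Delta_l.$$

If $l\ge0$, strong convexity gives $\|a-x_l^*\|\le R_l/8$, which proves (c). In that case $\Phi_{l+1}-\Phi_l$ is nonnegative, and its value at $a$ is at most $\frac{\mu_l}2(R_l/8)^2=2\theta\Delta_l$. If $l<0$, then $\Phi_{l+1}=\Phi_l$. As $4\theta\Delta_l\le\Delta_{l+1}$, property (d) holds at stage $l+1$. At the first stage, (d) follows from (3.2):

$$\Phi_0(a)-\Phi_0(x_0^*)\le\langle w,u-x_0^*\rangle-\|w\|_{P^{-1}}^2\le\tfrac14\|P\|R^2.$$

The induction is complete. Note that (b) and (c) imply $\|c_{j+1}-c_j\|\le R_j$.

**Part 3: the number of updates.** Assume that $\Lambda(\tau/4)<\infty$. After $q$ updates, $P=\tau I+\sum_{i=1}^qv_i\otimes v_i$. We use the monotonicity of the Fredholm determinant on positive operators and the identity $\det(W+v\otimes v)=(1+\|v\|_{W^{-1}}^2)\det W$. Each update doubles $\det(P/\tau)$, so

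$$\det(P/\tau)=2^q. \tag{3.6}$$

Define $Q=\max\{\tau,4M\}$ by functional calculus. Then $Q/\tau-I$ is of trace class and $\det(Q/\tau)=2^{\Lambda(\tau/4)}$. At a failed test, (1.2) gives

$$4\|b\|_{Q^{-1}}^2\le\|b\|_{M^{-1}}^2\le\langle b,z-x\rangle<\|b\|_{P^{-1}}^2.$$

Thus $\|v_i\|_{Q^{-1}}^2\le1/4$ for all $i$. From $P\preceq Q+\sum_iv_i\otimes v_i$ we obtain $2^q\le2^{\Lambda(\tau/4)}(5/4)^q$, and hence

$$q\le\tfrac32\Lambda(\tau/4). \tag{3.7}$$

**Part 4: the number of cuts.** Consider a moment just after a cut has been stored, say in stage $J$. Let $P$ be the current preconditioner and $q$ the number of updates so far.

For each stage $j\le J$, let $T_j$ be the number of its stored cuts. Let $K_j$ be the polyhedron at its start, and let $\widehat K_j$ be the polyhedron after these cuts and before relaxation. By (S3) or (b), there is $y_j\in\widehat K_j^\circ$ with $\|y_j-c_j\|\le R_j$. For the analysis only, put

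$$T_j=0,\qquad K_j=\widehat K_j=\widehat K_J,\qquad c_j=y_j=y_J\qquad(j>J).$$

Write $G_j=G_{c_j,s_j}$. A stored cut has $w\ne0$, since otherwise $h\equiv0$. It passes through the Gaussian center, so Lemma 2.1 gives

$$G_j(\widehat K_j)\le(1-1/e)^{T_j}G_j(K_j)\le e^{-0.45\,T_j}G_j(K_j). \tag{3.8}$$

Let $\Pi_j=\mathbf 1_{[0,\tau_j]}(P)$ and $r_j=\dim\ker\Pi_j$. From (3.1) we have $s_j/4\le s_{j+1}\le s_j$ and $n_{j+1}\Delta_{j+1}\le n_j\Delta_j/4$. A cut of stage $i\le j$ was formed with some preconditioner $P'\preceq P$. Its margin therefore satisfies

$$m^2\ge4\theta n_i\Delta_i\|w\|_{P'^{-1}}^2\ge\frac{4\theta n_i\Delta_i}{\tau_j}\|\Pi_jw\|^2\ge8\cdot4^{j-i+1}s_j^2\|\Pi_jw\|^2.$$

Apply Lemma 2.3 to $\widehat K_j$ and $K_{j+1}$ with $\rho=R_j$, and use (3.8). With $\chi_l=-\ln(1-\exp(-4^{l+1}))$, we get

$$\ln G_{j+1}(K_{j+1})\le\ln G_j(K_j)-0.45\,T_j+7r_j+\frac{R_j^2}{s_j^2}+\sum_{i\le j}\chi_{j-i}T_i.$$

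The first polyhedron is $\mathcal H$ and has mass $1$. Also $G_j(K_j)\to1$, because $y_J$ is interior to $\widehat K_J$ and $s_j\to0$. Since $\sum_{l\ge0}\chi_l<0.05$, summation gives

$$0.4\sum_jT_j\le\sum_{j\in\mathbb Z}\Big(7r_j+\frac{R_j^2}{s_j^2}\Big). \tag{3.9}$$

The operator $P$ has at most $q$ eigenvalues above $\tau$. Write them as $2^{t_i}\tau$, so that $\sum_it_i=q$ by (3.6). The $i$th one contributes to $r_j$ only if $|j|<3t_i$. Hence

$$\sum_jr_j\le\sum_i(1+6t_i)\le7q.$$

Moreover, $\Delta_j\ge2^{|j|}\mu R_j^2$, so (3.1) gives $R_j^2/s_j^2\le2^{11}k\,2^{-|j|/3}$. By (3.7) and (3.9), the number of stored cuts is always $O(k+\Lambda(\tau/4))$.

**Part 5: the total cost.** By (3.6), $\|P\|\le2^qk^p\mu$. The index $j_0$ of the first stage therefore satisfies $|j_0|\le1+q+2\log_2k$. Since $B$ is $\lambda_1$-Lipschitz, the test (S1) succeeds once $j\ge0$ and $\mu_j\ge2\lambda_1$. Thus no stage index exceeds

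$$2+\log_2^+(\lambda_1/\mu)\le2+2\log_2k+\Lambda(\tau/4).$$

Each stage records at most one pair whose cut is not stored. By (d), stage $j$ replaces $a$ at most $n_j/\theta$ times. The sum of the $n_j$ is at most the number of stages plus $9k$. Every oracle call is the initial call, a test (S1), an update of $P$, a replacement of $a$, or a recorded pair. This proves (i).

**Part 6: the output.** Suppose that the method stops in stage $j$. Clearly $w\in(A+B)x$. Put $y=x_j^*$ and $v=-\sum_{i=0}^j\nu_i(y-c_i)\in(A+B)y$. By (a),

$$\|v\|\le\min\{2\mu R,\ 2\mu_j\sqrt{Rd}\}.$$

Monotonicity gives $\|x-y-(w-v)/\mu_j\|\le\|x-y+(w-v)/\mu_j\|$. With $b=(Bx-Bc_j)/\mu_j$, this reads

$$\|2(x-c_j)+(c_j-y)-b+v/\mu_j\|\le\|(c_j-y)+b-v/\mu_j\|.$$

Since $\|b\|\le\frac12\|x-c_j\|$, it follows that $\|x-c_j\|\le2\|c_j-y\|+2\|v\|/\mu_j$. Therefore

$$\|w\|\le\tfrac32\mu_j\|x-c_j\|\le3\mu_jR_j+3\|v\|\le9\mu R,$$

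$$\|x-u\|\le3\|c_j-y\|+2\|v\|/\mu_j+\|y-c_0\|\le12\sqrt{Rd}.$$

This proves (ii). □

A doubling argument removes the parameter $k$.

---

**Algorithm 2**

Given $u$, $R$ and $\varepsilon>0$, put $\mu=\varepsilon/(9R)$. For $k=1,2,4,\dots$, run Algorithm 1 afresh, allowing it at most $2C_0k$ oracle calls. Return the first output.

---

**Theorem 3.2.** *Under Assumption 3.1, Algorithm 2 returns $x$ and $w\in(A+B)x$ with*

$$\|w\|\le\varepsilon,\qquad\|x-u\|\le12\sqrt{Rd},$$

*after at most $288\,C_0N_p(M,\varepsilon/R)$ oracle calls. This bound holds simultaneously for all $M$ that satisfy (1.2).*

*Proof.* Let $N=N_p(M,\varepsilon/R)$. If $k\ge36N$, then

$$\frac\tau4=\frac{k^p\varepsilon}{36R}\ge\frac{N^p\varepsilon}R\ge E_N(M).$$

By (2.1), $\Lambda(\tau/4)\le N\le k$, so the run ends within its budget. Hence the last value of $k$ is at most $72N$, and the values tried sum to at most $144N$. The estimates follow from Theorem 3.1(ii). The last assertion holds because the algorithm does not use $M$. □

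We turn to optimality. A *deterministic method* chooses each point as an arbitrary function of the earlier answers. The answer at $x$ is $Bx$, together with $g(x)$ if $p=2$. The method may know $M$, $R$ and $A$.

**Theorem 3.3.** *Let $M$ be as in Section 2, $R>0$, $p\in\{1,2\}$ and $n\ge2$. For every deterministic method that uses at most $n-1$ evaluations, there is a problem satisfying Assumption 3.1, with $A=0$ and $u=0$, on which its output $x$ obeys*

$$\|Bx\|\ge2^{-21}\,\frac{R\,E_{12n}(M)}{n^p}.$$

*If $p=2$, also $g(x)-\min g\ge2^{-19}R^2E_{12n}(M)/n^2$. Consequently, if $k\ge1$ evaluations always suffice for residual $\varepsilon$, then $k\ge2^{-22}N_p(M,\varepsilon/R)$.*

*Proof.* We may assume that the method queries $x_1,\dots,x_{n-1}$ and outputs $x_n$.

**Part 1: a diagonal minorant.** Put $\tau=E_{12n}(M)/2$, so that $\Lambda(\tau)>12n$ by (2.1). For $i\ge1$, let $\mathcal H_i$ be the spectral subspace of $M$ for the interval $(2^{12(i-1)}\tau,2^{12i}\tau]$. Then $\sum_ii\dim\mathcal H_i>n$. We can therefore choose orthonormal vectors $u_j\in\mathcal H_{i_j}$ and integers $1\le l_j\le i_j$, for $j=1,\dots,r$, with $\sum_jl_j=n$. Then $r\le n$ and

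$$M\succeq M_0:=\tau\sum_{j=1}^r2^{12(l_j-1)}u_j\otimes u_j.$$

It suffices to construct an $M_0$-cocoercive operator on $V=\operatorname{span}\{u_j\}$ and compose it with $\mathbf{proj}_V$. Accordingly, we replace each $x_t$ by its projection onto $V$.

**Part 2: adversarial bisection.** Let $\rho=R/\sqrt n$ and $\zeta_{j,l_j}=0$. For $0\le l<l_j$ we shall choose $\zeta_{j,l}=\zeta_{j,l+1}\pm2\rho\,4^{l-l_j}$. Define

$$\psi_{j,l}(x)=4^{l_j-l}\,|\langle x,u_j\rangle-\zeta_{j,l}|/\rho.$$

Either sign gives

$$\psi_{j,l}\le4\psi_{j,l+1}+2, \tag{3.10}$$

and at any prescribed point one of the signs gives equality.

Initially coordinate $j$ has level $l_j$, and we put $\phi_{-j}=64^{l_j}(\psi_{j,l_j}-1)$. When $x_t$ is presented, let $l+1$ be the highest current level. Among the coordinates at that level, select $j$ that maximizes $\psi_{j,l+1}(x_t)$. Choose $\zeta_{j,l}$ so that (3.10) is an equality at $x_t$. Lower the level of $j$ to $l$, and put

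$$\phi_t=64^l\Big(\psi_{j,l}-1-\frac t{2n}\Big),\qquad\Psi_t=\max\{0,\phi_{-r},\dots,\phi_{-1},\phi_1,\dots,\phi_t\}.$$

After $n$ rounds all levels are $0$. Let $\Psi=\Psi_n$. We claim that, whatever points are presented,

$$\Psi_t(x_t)\ge\tfrac12,\qquad\phi_s(x_t)\le\Psi_t(x_t)-\tfrac1{2n}\quad(s>t). \tag{3.11}$$

Let round $t$ define $\psi_{j,l}$, and put $\eta=\Psi_t(x_t)$. Then $\eta\ge\phi_t(x_t)\ge64^l/2$. We argue by induction on $s$. Round $s$ defines some $\psi_{j',l'}$ with $l'\le l$.

If $l'=l$, then (3.10) and the choice of $j$ give $\psi_{j',l}(x_t)\le\psi_{j,l}(x_t)$. Hence $\phi_s(x_t)\le\phi_t(x_t)-1/(2n)$.

If $l'<l$, let $\phi'$ be the earlier function built from $\psi_{j',l'+1}$. By the definition of $\eta$ or by induction, $\phi'(x_t)\le\eta$. Using (3.10), we obtain

$$\phi_s(x_t)\le\tfrac1{16}\phi'(x_t)+7\cdot64^{l'}\le\tfrac9{32}\eta\le\eta-\tfrac1{2n}.$$

This proves (3.11).

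The point $x^*=\sum_j\zeta_{j,0}u_j$ satisfies $\psi_{j,l}(x^*)\le2/3$ for all $j$ and $l$. Thus $\Psi(x^*)=0$ and $\|x^*\|\le R$. The functions $\phi_{-j}$ show that $\|x\|\le R(1+\Psi(x))$ on $V$, so

$$\|x_t-x^*\|\le5R\,\Psi(x_t). \tag{3.12}$$

Each $\phi$ is the maximum of two affine functions. List all these affine functions as $\ell_1,\ell_2,\dots$ in order of creation, and let $v_i=\nabla\ell_i$. The two gradients that belong to $\psi_{j,l}$ are $\pm64^{l_j}16^{l-l_j}u_j/\rho$. Hence $\sum_iv_i\otimes v_i\preceq\Gamma M_0$ with $\Gamma=2^{14}n/(\tau R^2)$. Equivalently,

$$\Big\|\sum_ia_iv_i\Big\|_{M_0^{-1}}^2\le\Gamma\sum_ia_i^2\quad\text{for all real }a_i. \tag{3.13}$$

**Part 3: the case $p=1$.** Put $H_0=0$ and

$$H_i=\max\{H_{i-1},\ell_i\},\qquad\omega_i=H_i-H_{i-1},\qquad Bx=\frac1{2\Gamma}\sum_i\omega_i(x)v_i.$$

By (3.11), the functions created after round $t$ have $\omega_i(x_t)=0$. The value $Bx_t$ is therefore determined in round $t$, and we give it as the answer. Also $Bx^*=0$.

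The functions $\omega_i$ and $H_i-\ell_i$ are nonnegative, and their product is zero. Writing $\delta$ for the difference between values at two points, we get $\delta\omega_i\,\delta\ell_i\ge\delta\omega_i\,\delta H_i$. Since $H_i=\omega_1+\dots+\omega_i$,

$$2\Gamma\langle\delta B,\delta x\rangle\ge\sum_i\delta\omega_i\,\delta H_i\ge\frac12\sum_i(\delta\omega_i)^2\ge2\Gamma\|\delta B\|_{M_0^{-1}}^2,$$

where the last step is (3.13). So $B$ is $M_0$-cocoercive. As $\ell_i(x^*)\le0$, we also have

$$2\Gamma\langle Bx,x-x^*\rangle\ge\sum_i\omega_i(x)H_i(x)\ge\tfrac12\Psi(x)^2.$$

With (3.11) and (3.12), this gives $\|Bx_n\|\ge1/(40\Gamma R)$, which implies the stated bound.

**Part 4: the case $p=2$.** Put $\kappa=1/(4n\Gamma)$ and

$$g(x)=\min_{y\in V}\Big\{\kappa\Psi(y)+\tfrac12\|x-y\|_{M_0}^2\Big\}.$$

This Moreau envelope is convex, its gradient is $M_0$-cocoercive, and $\min g=g(x^*)=0$.

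In round $t$ we answer with the value and gradient of the envelope of $\kappa\Psi_t$. Let $y_t$ be the corresponding minimizer at $x_t$. By (3.13), all $\phi_s$ and $\Psi_t$ are $\sqrt\Gamma$-Lipschitz in the $M_0$-norm. Thus $\|x_t-y_t\|_{M_0}\le\kappa\sqrt\Gamma$, and each of these functions changes by at most $1/(4n)$ between $x_t$ and $y_t$.

By (3.11), $\Psi(y_t)=\Psi_t(y_t)$. Since $\Psi\ge\Psi_t$, the point $y_t$ also attains the minimum that defines $g(x_t)$. The answers therefore agree with $g$. Finally, $g(x_n)\ge\kappa\Psi(y_n)\ge\kappa\Psi(x_n)/2\ge\kappa/4$. Convexity and (3.12) give

$$\|\nabla g(x_n)\|\ge\frac{g(x_n)}{\|x_n-x^*\|}\ge\frac1{40n\Gamma R}.$$

Both stated bounds follow.

For the last assertion, take $n=k+1\le2k$. Then $E_{2^{21}n}(M)\le E_{12n}(M)\le(2^{21}n)^p\varepsilon/R$, so $N_p(M,\varepsilon/R)\le2^{22}k$. □

The bound on $\|x-u\|$ in Theorem 3.2 lets us accelerate (A23) without changing its limit.

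**Theorem 3.4.** *Let Assumption 3.1 hold with $u=0$, and suppose that the numbers $\lambda_j$ are known. There are an absolute constant $C$ and a deterministic method whose output $(x_k,w_k)$ after $k\ge C$ oracle calls satisfies*

$$w_k\in(A+B)x_k,\qquad\|w_k\|\le C\,\frac{R\,E_{k/C}(M)}{k^p}.$$

*Moreover, $(x_k)$ converges strongly to $x^\dagger=\mathbf{proj}_S(0)$, and $\|x_k-x^\dagger\|\le13R$.*

*Proof.* Generate $(u_l)$ by (A23) from $u_1=0$, with the scalar preconditioner $\lambda_1I$, step size $1$, $\alpha_l=1/2$ and $\delta_l=l/(l+1)$. By [3, Theorem 3.1 and (3.3)], $u_l\to x^\dagger$ strongly and $\|u_l-x^\dagger\|\le\|x^\dagger\|\le R$.

In round $i=0,1,\dots$, advance this sequence to $u_{2^i}$. Run Algorithm 2 from that point with $\varepsilon_i=2^{-pi}RE_{2^i}(M)$. Since $N_p(M,\varepsilon_i/R)\le2^i$, rounds $0,\dots,i$ cost at most $C_12^i$ calls, with $C_1$ absolute.

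Let $(x_k,w_k)$ be the output of the last round $i$ completed within $k$ calls. Then $2^i>k/(2C_1)$, which gives the residual bound. By Theorem 3.2,

$$\|x_k-x^\dagger\|\le\|u_{2^i}-x^\dagger\|+12\sqrt{R\,\|u_{2^i}-x^\dagger\|}.$$

The right-hand side is at most $13R$ and tends to zero. □

The limit has minimal norm in $\mathcal H$, whatever $M$ is. For CMP, convexity bounds the objective error by $\|w_k\|\,\|x_k-x^\dagger\|$. Theorems 3.3 and 3.4 therefore give the following.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.4 with $p=2$, the sequence $(x_k)$ converges strongly to the minimizer of $f+g$ of minimal norm, and*

$$(f+g)(x_k)-\min(f+g)\le13C\,\frac{R^2E_{k/C}(M)}{k^2},\qquad k\ge C.$$

*Among deterministic methods, only the absolute constants in this worst-case bound can be improved.*

## 4. Examples

Our results concern oracle calls, so we evaluate the bounds for several spectra instead of reporting running times.

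**Example 4.1 (compactness).** If $M$ is not compact, then $E_k(M)\ge\inf_j\lambda_j>0$. If $M$ is compact, then $\Lambda(\tau)<\infty$ for all $\tau>0$, so $E_k(M)\to0$. Thus a deterministic method with worst-case residual $o(k^{-p})$ exists if and only if $M$ is compact.

**Example 4.2 (decaying eigenvalues).** Let $\lambda_j\asymp j^{-s}$ with $s>0$. Taking $m=k$ in (1.3) for the lower estimate, and using $m!\ge(m/e)^m$ for the upper one, we find $E_k(M)\asymp k^{-s}$. The optimal residual is of order $Rk^{-p-s}$. If $\lambda_j=2^{-j}$, it is $R\,2^{-\Theta(\sqrt k)}$.

**Example 4.3 (a few stiff directions).** Let $\mathcal H$ be infinite-dimensional. Let $M$ equal $LI$ on an $m$-dimensional subspace and $\ell I$ on its orthogonal complement, where $0<\ell<L$. By (2.1), $E_k(M)=\max\{\ell,2^{-k/m}L\}$. Algorithm 2 therefore uses

$$O\big(1+m\log(L/\ell)+(\ell R/\varepsilon)^{1/p}\big)$$

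oracle calls. The cutting-plane cost and the first-order cost add, and the stiff subspace need not be known.

**Example 4.4 (regularized regression).** Consider

$$\text{minimize }\ \|x\|_1+\frac1n\sum_{i=1}^n\varphi_i(\langle a_i,x\rangle),\qquad x\in\mathbb R^s,$$

where $\|a_i\|\le1$ and each $\varphi_i$ is convex with a $1$-Lipschitz derivative. The squared, logistic and Huber losses are admissible after normalization. The gradient of the smooth term is $M$-cocoercive for $M=\frac1n\sum_ia_i\otimes a_i$, and $\operatorname{tr}M\le1$. The arithmetic-geometric mean inequality gives

$$E_k(M)\le\frac{\operatorname{tr}M}k\,\sup_{t>0}t2^{-t}\le\frac{\operatorname{tr}M}k.$$

By Corollary 3.1, the objective error after $k$ oracle calls is $O(R^2/k^3)$, uniformly in $n$ and $s$. The guarantee of the accelerated proximal gradient method [6] is $O(R^2/k^2)$.

**Example 4.5 (strong monotonicity).** Let $A+B$ be $\sigma$-strongly monotone and let $0\ne w\in(A+B)u$. We may take $R=\|w\|/\sigma$ and $\varepsilon=\|w\|/2$. The residual is then halved in $O(N_p(M,\sigma/2))$ calls. For CMP with $M$ of trace class, this is $O(1+(\operatorname{tr}M/\sigma)^{1/3})$. The exponent $1/3$, proved for quadratic functions in [9], thus holds for all composite convex problems that satisfy (1.2) with such an $M$.

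## 5. Conclusions

We determined, up to absolute constants, the deterministic oracle complexity of monotone inclusion and composite convex minimization problems for every preconditioner $M$. The optimal residual after $k$ evaluations is $RE_k(M)/k$ in the first case and $RE_k(M)/k^2$ in the second, up to constant factors in the bound and in $k$. A prescribed residual can be reached at optimal cost without knowing $M$. When the eigenvalues of $M$ are known, strong convergence to the solution of minimal norm costs only a constant factor.

The method needs a bound $R$, exact Gaussian centers and resolvents in nonscalar metrics, and we make no claim about its running time. Our lower bound does not cover randomized methods.

## Use of AI tools declaration

This article, including its proofs, was produced by an AI system.
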